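# On Higher-Order Conditions for Invariance Barriers: A Sharp Threshold at Gevrey Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariance barrier of a finitely determined maximal robust positively invariant set in $\mathbb R^n$ consists of curves that satisfy the maximum principle. We ask how many spurious curves remain if this condition is replaced by the strongest necessary condition based on derivatives of the dynamics, of all orders, along the curve. The answer depends on the class of systems for which the condition must be valid. For Gevrey classes of order at most two, the remaining curves cover a set of Hausdorff dimension at most $n-1$. For every order greater than two, there is a polynomial system in $\mathbb R^5$ for which they fill a one-sided neighbourhood of a piece of the barrier.

*Key words:* invariant sets, barriers, higher-order necessary conditions, Gevrey classes

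## 1 Introduction

The maximal robust positively invariant set (MRPI) consists of the states from which no disturbance can cause a constraint violation. Building on the theory of barriers [2], Esterhuizen, Aschenbruck and Streif [1] showed that, under finite determination, the part of its boundary inside the constraints consists of extremals that reach a constraint tangentially. They construct this *invariance barrier* by integrating the extremals backwards and discarding spurious arcs, for example at stopping points [3]. It is natural to try to discard more arcs with conjugate points or higher-order maximum principles [4,5].

In this paper we determine when such conditions can confine the barrier to a set of codimension one. We allow any test that uses the Taylor coefficients of the dynamics along the curve. If the test need only be valid for systems of Gevrey order two, the strongest one always succeeds. If it must be valid for some larger order, there is a polynomial system on which every such test fails. Near a piece of its barrier, every unsafe state lies on a curve that is a true barrier curve of another system with the same Taylor coefficients along that curve. In particular, this limits all such conditions that are valid for $C^\infty$ systems.

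The threshold comes from comparing two quantities. A bounded Lipschitz family of curves fits into $e^{O(1/\delta)}$ tubes of radius $\delta$. Within one tube, Taylor coefficients determine a system of Gevrey order $\alpha>1$ up to an error $\exp(-c\,\delta^{-1/(\alpha-1)})$.

The closest earlier work concerns Sard's theorem in infinite dimensions. Kupka [6] obtained an interval of critical values from a sequence of binary choices. Entropy criteria for the Sard property, and further counterexamples, appear in [7,8]. Sub-Riemannian endpoint maps that violate it were recently found in [9,10]; the mechanism in [10] uses successive choices between two arcs and needs a non-analytic coefficient. Those results concern critical values, whereas our curves must pass every test of every order. We also borrow entropy estimates for curves [11], minimisation with a prescribed itinerary [12], the overlap mechanism of blenders [13], and the use of a discounted future cost as a state variable [14].

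The paper is organised as follows. Sections 2 and 3 introduce the system and the candidate curves. Section 4 treats order two. Section 5 studies an auxiliary oscillator, which is used in Section 6 to prove the main result, Theorem 1. Section 7 gives a simpler, non-polynomial example in $\mathbb R^3$, and Section 8 concludes.

## 2 Constrained System Formulation

We study
$$\dot x=f(x,d),\qquad g_i(x)\le 0,\tag{1}$$
with $x\in\mathbb R^n$ and finitely many constraints. We use the assumptions of [1] in the following form.

- **(A1)** Disturbances are measurable functions with values in a compact convex set $D$.
- **(A2)** The function $f$ is $C^2$.
- **(A3)** Solutions exist for all $t\ge0$.
- **(A4)** Each set $f(x,D)$ is convex.
- **(A5)** Each $g_i$ is $C^2$, and $\nabla g_i\neq0$ where $g_i=0$.

Let $G$ be the set on which all $g_i\le 0$, let $G_-$ be the set on which all $g_i<0$, and let $G_0=G\setminus G_-$. The MRPI $\mathcal M$ is the closed set of states from which every solution stays in $G$. Requiring this only on $[0,T]$ defines $\mathcal M_T$.

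- **(A6)** $\mathcal M_T=\mathcal M$ for some finite $T$.

The invariance barrier is $[\partial\mathcal M]_-=\partial\mathcal M\cap G_-$.

A function of $(x,d)$ is *Gevrey of order* $\alpha\ge1$ if it is smooth in $x$ and, on each compact set of states, its $x$-derivatives of every order $k$ are bounded by $C^{k+1}k!^{\alpha}$, uniformly in $d\in D$. Order one is analyticity. The letter $C$ denotes constants that may change from line to line.

## 3 Candidate curves

**Definition 1.** An *approach curve* is a solution $\gamma:[0,\bar t]\to\mathbb R^n$, $\bar t>0$, together with its disturbance $\bar d$, such that $\gamma(t)\in G_-$ for $t<\bar t$ and $\gamma(\bar t)\in G_0$. It is a *barrier curve* if it lies in $\partial\mathcal M$.

Under (A1)–(A6), every point of $[\partial\mathcal M]_-$ starts a barrier curve [1, Proposition 4].

**Definition 2.** A *Taylor test* accepts or rejects an approach curve using only $D$, the $g_i$, the pair $(\gamma,\bar d)$, and the $x$-derivatives of $f$ of all orders $k\ge0$ at the points $(\gamma(t),d)$, $d\in D$. It is *sound for order $\alpha$* if it accepts every barrier curve of every system that satisfies (A1)–(A6) and has $f$ Gevrey of order $\alpha$.

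The adjoint equation, Hamiltonian maximisation and ultimate tangentiality in [1, Theorem 1] form such a test. It uses only derivatives of orders zero and one.

**Definition 3.** An approach curve is an *$\alpha$-candidate* if it is a barrier curve of a system $\tilde f$ such that:

1. $\tilde f$ satisfies (A1)–(A6) with the same $D$ and $g_i$;
2. $\tilde f-f$ is Gevrey of order $\alpha$;
3. $\tilde f-f$ and all its $x$-derivatives vanish on $\gamma([0,\bar t])\times D$.

We write $\mathcal C_\alpha$ for the set of initial points of $\alpha$-candidates.

A final segment of a candidate is again a candidate. Thus $\mathcal C_\alpha$ is the part of $G_-$ covered by these curves.

**Proposition 1.** *Assume (A1)–(A6).*

*(a) An approach curve that starts in $\mathcal M$ is a barrier curve, and*
$$[\partial\mathcal M]_-\subset\mathcal C_\alpha\subset G_-\setminus\operatorname{int}\mathcal M .\tag{2}$$

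*(b) If $f$ is Gevrey of order $\alpha$, every test that is sound for order $\alpha$ accepts all $\alpha$-candidates, and one such test accepts no other curves.*

*Proof.* The flow of $\bar d$ from time $t$ to $\bar t$ is a local diffeomorphism, and $\gamma(\bar t)\notin\operatorname{int}G$ by (A5). Hence $\gamma(t)\notin\operatorname{int}\mathcal M$. Part (a) follows from this, the invariance of $\mathcal M$, and the choice $\tilde f=f$.

A test receives the same data from $f$ and $\tilde f$, so a sound test accepts every candidate. For the last assertion, take the test that accepts exactly those data which occur along a barrier curve of some system of order $\alpha$ satisfying (A1)–(A6). ∎

## 4 Candidates of order two

We first show that solutions close to a $2$-candidate can violate the constraints only by an exponentially small amount.

**Proposition 2.** *For each $2$-candidate $\gamma$ there is a $K$ with the following property. If $y$ solves $\dot y=f(y,d)$ on $[0,t']$, with $t'\le\bar t+1$ and $y(0)=\gamma(0)$, and stays within distance $\delta\le1/K$ of the image of $\gamma$, then*
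$$\max_i g_i(y(t'))\le Ke^{-1/(K\delta)} .$$

*Proof.* Taylor's formula at a nearest point of $\gamma$ gives
$$|(\tilde f-f)(y(t),d)|\le C(C\delta k)^k\qquad\text{for every }k\ge1.$$
Taking $k=\lfloor 1/(eC\delta)\rfloor$ bounds this by $O(e^{-c/\delta})$. By Gronwall's inequality, the solution of $\tilde f$ with the same initial point and disturbance stays within $O(e^{-c/\delta})$ of $y$. That solution remains in $G$, since $\gamma(0)$ belongs to the MRPI of $\tilde f$. ∎

**Proposition 3.** *Under (A1)–(A6), $\dim_H\mathcal C_2\le n-1$.*

*Proof. Step 1: countably many families.* For a candidate $\gamma$, choose $i$ with $g_i(\gamma(\bar t))=0$. Let $\varphi_\gamma(x)$ be the value of $g_i$ at time $\bar t$ on the solution from $x$ with disturbance $\bar d$. This $C^1$ function vanishes at $\gamma(0)$ and has nonzero gradient there.

We can therefore choose an integer $K$, and a unit vector $\nu$ from a fixed countable dense set, such that Proposition 2 holds and:

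- the curve $\hat\gamma(t)=\gamma(\bar t\,t)$, $t\in[0,1]$, is $K$-Lipschitz;
- for $|z|\le1/K$, the solution from $\gamma(0)+z$ with disturbance $\bar d$ stays within $K|z|$ of $\gamma$;
- if also $z\cdot\nu\ge|z|/2$, then $\varphi_\gamma(\gamma(0)+z)\ge|z|/K$.

It suffices to treat the candidates with given $K$, $\nu$ and $\lfloor\bar t\rfloor$. Fix $\vartheta\in(0,1)$. By separability of $\mathbb R^n\times L^1$, these split into countably many families in which initial points differ by at most $1$ and the derivatives $\hat\gamma'$ differ by at most $\vartheta$ in $L^1$. Fix one family and a member $\gamma_0$.

*Step 2: counting tubes.* Each difference $z=\hat\gamma-\hat\gamma_0$ is $2K$-Lipschitz and has total variation at most $\vartheta$. For small $\delta$, divide $[0,1]$ into $m=\lceil16K/\delta\rceil$ equal intervals. Mark time $0$, and then successively each first grid time at which $z$ differs by at least $\delta/8$ from its last marked value.

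There are at most $8\vartheta/\delta$ marks after time $0$. From each mark up to and including the next, and after the final mark, $z$ stays within $\delta/4$ of its marked value. Record the marked times and the cubes containing the marked values, in a fixed lattice of cubes of diameter $\delta/2$. Rescaled curves with the same record are uniformly $\delta$-close.

Each cube after the first has at most $C_n$ possible positions given its predecessor. The number of records is thus at most
$$C\delta^{-n}\sum_{j\le8\vartheta/\delta}\binom mj C_n^j
\le C\delta^{-n}\vartheta^{-8\vartheta/\delta}(1+C_n\vartheta)^m
\le C\delta^{-n}e^{H/\delta},$$
where $H=8\vartheta\log(1/\vartheta)+17KC_n\vartheta$.

*Step 3: one tube.* Let $\gamma_1,\gamma_2$ have the same record, and put $z=\gamma_1(0)-\gamma_2(0)$. Suppose that $z\cdot\nu\ge|z|/2$. Applying the disturbance of $\gamma_2$ from $\gamma_1(0)$ gives a solution that stays within $2K\delta$ of the image of $\gamma_1$ and violates a constraint by at least $|z|/K$. Proposition 2 yields
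$$|z|\le\varepsilon:=K^2e^{-1/(2K^2\delta)} .$$
The same holds if $z\cdot\nu\le-|z|/2$, by symmetry.

Consequently, within one record, initial points whose projections on $\nu^\perp$ are $\varepsilon$-close are themselves $2\varepsilon$-close. The initial points of the whole family are therefore covered by $C\delta^{-n}e^{H/\delta}\varepsilon^{1-n}$ sets of diameter $2\varepsilon$. Their dimension is at most $n-1+2K^2H$. Taking the countable union and then letting $\vartheta\to0$ proves the claim. ∎

## 5 An auxiliary oscillator

We now construct a problem with one minimiser for each binary sequence, whose minimum values cover an interval.

### 5.1 Paths and itineraries

Fix an integer $a\ge1$, and put $b=a+1$ and $N=16b+2$. For $\xi=(\theta,v)\in\mathbb R^2$ define
$$Q_j=v^2+j^2(\theta^2-1)\quad(j=1,2),\qquad P=Q_1Q_2,\qquad h=(v^2-4)^2 .$$
The zero set of $P$ consists of two ellipses, which meet at the *turning points* $(\pm1,0)$. On $\Omega=\{|P|\le1\}$ we have $\theta^2\le2$, $v^2\le5$ and $h\le16$.

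Given $s_0\ge300$, a *path* is a solution on $\sigma\in[0,\infty)$ of
$$\theta'=v,\qquad v'=d_1+\frac{3b}{as}\,v-\frac{2b(a+b)}{(as)^2}\,\theta,\qquad s=s_0+\sigma,\quad |d_1|\le6 .\tag{3}$$
On $\Omega$ the last two terms total less than $1$ in absolute value. Hence paths satisfy $|v'|\le7$ there, and every Lipschitz curve in $\Omega$ with $\theta'=v$ and $|v'|\le5$ is a path.

Consider a curve in $\Omega$ with $\theta'=v$ and $\theta(0)\ne0$. At a zero of $\theta$ we have $v\ne0$ and $|v|\ne3/2$. Label the zero $1$ if $|v|<3/2$, and $2$ otherwise. The finite or infinite sequence of labels is the *itinerary*. Since zeros are simple, we have the following stability property.

**(S)** On a compact interval at whose ends $\theta\neq0$, all sufficiently uniformly close curves of this kind have the same sequence of labels.

Let $U=\{1/8\le|\theta|\le5/8,\ \theta v>0,\ |P|\le1/100\}$. Since $Q_1-Q_2=3(1-\theta^2)$, at each point of $U$ exactly one index $j$ has $|Q_j|<1$, and
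$$|Q_j|\le|P|\le4|Q_j|,\qquad |v|\ge1/2 .\tag{4}$$

**Proposition 4.** *For $p\in U$ and $\omega\in\{1,2\}^{\mathbb N}$ there is a path $\xi_{p,\omega}$ from $p$, contained in $\Omega$ and independent of $s_0$, with itinerary $\omega$ and $\int_0^\infty P^2\,d\sigma\le16|P(p)|^3$.*

*Proof.* With $j$ as in (4), use $v'=-j^2\theta-\operatorname{sgn}(vQ_j)$ until $Q_j=0$. During this phase (4) persists and $|Q_j|'=-2|v|\le-1$. The phase therefore lasts at most $|P(p)|$, with $|P|\le4|P(p)|$ throughout. Then follow the ellipse to a turning point, and traverse successive half-ellipses with indices $\omega_1,\omega_2,\dots$ without waiting. On ellipse $j$ this uses $v'=-j^2\theta$. ∎

For small $\kappa\ge0$ define the compact set
$$\Sigma_\kappa=\{1/4\le|\theta|\le1/2,\ \theta v>0,\ |P|\le\kappa^{2/5}\}\subset U,$$
and put
$$I(\xi)=\int_0^\infty e^{-\sigma/4}h(\xi)\,d\sigma .$$
By construction, both $\xi_{p,\omega}$, in the locally uniform topology, and $I(\xi_{p,\omega})$ are continuous in $(p,\omega)$ wherever $p\in\Sigma_0$. We write $j^\infty$ for a constant sequence and concatenate words by juxtaposition. A *prefix* of $\omega$ may be finite or all of $\omega$.

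**Proposition 5.** *There is a $\Delta>0$ such that the following hold for every $p\in\Sigma_0$.*

*(a) The sequence $2^\infty$ is the unique minimiser of $\omega\mapsto I(\xi_{p,\omega})$. Moreover,*
$$I(\xi_{p,1^\infty})-I(\xi_{p,2^\infty})\ge2\Delta/3,\qquad I(\xi_{p,12^\infty})<I(\xi_{p,21^\infty}).$$

*(b) Let $\xi$ be a continuous curve from $p$ in $\{P=0\}$, with $\theta'=v$, whose itinerary is a prefix of $\omega$. Then $I(\xi)\ge I(\xi_{p,\omega})$, with equality only if $\xi=\xi_{p,\omega}$.*

*Proof.* (a) Let $c(\omega)$ be the value of $I$ for the motion that starts at a turning point and follows $\omega$ without waiting. Then $I(\xi_{p,\omega})$ is an affine function of $c(\omega)$ with slope at least $e^{-\pi/8}>2/3$. A half-ellipse with index $j$ takes time $\pi/j$, so
$$c(j\omega)=c_j+\beta_j\,(c(\omega)-c_j),\qquad c_j=c(j^\infty),\quad \beta_j=e^{-\pi/(4j)} .$$

The number $c_j/4$ is the mean of $h$ over that half-ellipse with weight $e^{-\sigma/4}$. On the first ellipse $h\ge9$. On the second, $h=16\cos^42\sigma$ has unweighted mean $6$, so its weighted mean is at most $6e^{\pi/8}<9$. Thus $\Delta=c_1-c_2>0$.

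The recursion shows that $c(\omega)\in[c_2,c_1]$, with $c(\omega)=c_2$ only for $2^\infty$. It also gives
$$c(21^\infty)-c(12^\infty)=(\beta_1+\beta_2-1)\Delta>\Delta/9 .$$

(b) Away from the turning points, $\xi$ satisfies $\theta'=\pm j\sqrt{1-\theta^2}$. It is therefore $\xi_{p,\omega}$ with waiting periods inserted at turning points, the last possibly infinite. On the ellipses, $16-h=v^2(8-v^2)$ is positive except at the turning points. Any waiting strictly decreases its discounted integral. ∎

### 5.2 Minimisers

For *data* $s_0\ge300$, $\kappa>0$ and $\mu\in[0,1]$, define
$$E(\xi)=\int_0^\infty\rho P^2\,d\sigma+\kappa\big(I(\xi)+\mu I(\xi)^2\big),\qquad \rho(\sigma)=(1+\sigma/s_0)^{-(N+b)/a}.$$
Since $(N+b)/a\le36$, we have $e^{-\sigma/8}\le\rho\le1$.

For $p\in U$, let $\mathcal A(p,\omega)$ be the set of paths from $p$ in $\Omega$ whose itinerary is a prefix of $\omega$. Let $\mathcal A(p,*)$ be the set of all paths from $p$. These sets are nonempty by Proposition 4. They are compact under locally uniform convergence, by the linearity of (3) and by (S). By Fatou's lemma, $E$ attains its minimum on each of them. We denote the minima by $V(\omega)$ and $V(*)$.

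Suppose that a path is fixed, and lies in $\Omega$, up to time $\sigma$. Its cost is then a constant plus $\rho(\sigma)$ times the cost of its tail for the *shifted data*
$$s_0+\sigma,\qquad \kappa'=\frac{\kappa(1+2\mu I_\sigma)e^{-\sigma/4}}{\rho(\sigma)},\qquad \mu'=\frac{\mu e^{-\sigma/4}}{1+2\mu I_\sigma}.$$
Here $I_\sigma\le64$ is the part of $I$ accumulated before $\sigma$. In particular,
$$\kappa e^{-\sigma/4}\le\kappa'\le129\kappa .\tag{5}$$

**Proposition 6.** *For each $\delta\in(0,1)$ there is a $\bar\kappa>0$ such that the following hold for all data with $\kappa\le\bar\kappa$ and all $p\in\Sigma_\kappa$.*

*(a) $V(12^\infty)<V(21^\infty)$ and $V(1^\infty)-V(2^\infty)\ge\kappa\Delta/2$.*

*(b) Every minimiser $\xi$ in $\mathcal A(p,\omega)$ has $|P|\le\delta$ on $[0,4]$. There is a $\sigma\in[1,4]$ such that $\xi(\sigma)\in\Sigma_{\kappa'}$ and $\theta$ has exactly one zero before $\sigma$, with label $\omega_1$. The same holds in $\mathcal A(p,*)$, with label $2$.*

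*Proof.* It suffices to show that every sequence of instances with $\kappa_k\to0$ has a subsequence along which the assertions eventually hold. We may assume that $\mu_k\to\mu$, $p_k\to p\in\Sigma_0$ and $\omega^k\to\omega$, and that the minimisers $\xi_k$ converge locally uniformly to a curve $\xi$ with $\theta'=v$. For the class $*$ we put $\omega^k=\omega=2^\infty$.

Let $F(I)=I+\mu I^2$. The comparison path $\xi_{p_k,\omega^k}$ has $\int\rho P^2\le16\kappa_k^{6/5}$, so
$$\limsup_k E(\xi_k)/\kappa_k\le F(I(\xi_{p,\omega})) .$$
By Fatou's lemma, $P(\xi)=0$ and $F(I(\xi))\le\liminf_kE(\xi_k)/\kappa_k$. Property (S) and Proposition 5 now force $\xi=\xi_{p,\omega}$. For the class $*$ this also uses the uniqueness in Proposition 5(a). Hence $E(\xi_k)/\kappa_k\to F(I(\xi_{p,\omega}))$. Since $F'\ge1$, Proposition 5(a) gives (a).

Uniform convergence gives the bound on $P$ in (b). Just after its first zero, $\xi_{p,\omega}$ spends a nontrivial compact subinterval of $[1,4]$ in $\{1/4<|\theta|<1/2,\ \theta v>0\}$. For large $k$ so does $\xi_k$, with the same preceding label. The times in $[0,4]$ at which $|P(\xi_k)|>(\kappa_k/e)^{2/5}$ have measure $O(\kappa_k^{1/5})$. Any other time in the subinterval satisfies (b), by (5). ∎

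**Proposition 7.** *Let $\delta$ and $\bar\kappa$ be as above, let $129\kappa\le\bar\kappa$, and let $p\in\Sigma_\kappa$.*

*(a) Every minimiser in $\mathcal A(p,\omega)$ has itinerary $\omega$ and satisfies $|P|\le\delta$ everywhere. There are times $0=\sigma_0<\sigma_1<\cdots$, with gaps in $[1,4]$, such that exactly $m$ zeros precede $\sigma_m$, and $1/4\le|\theta|\le1/2$ and $\theta v>0$ at $\sigma_m$.*

*(b) $V(*)=V(2^\infty)$, and the values $V(\omega)$ cover $[V(*),\,V(*)+\kappa\Delta/2]$.*

*Proof.* The tail of a minimiser, taken at a time supplied by Proposition 6(b), is a minimiser for the shifted data and itinerary. By (5), applied from time $0$, the shifted parameter never exceeds $\bar\kappa$. Proposition 6 can therefore be iterated, which proves (a). The same iteration puts every minimiser for the class $*$ in $\mathcal A(p,2^\infty)$.

Let $w$ be a word of length $m$. Cut a minimiser for $w21^\infty$ at $\sigma_m$ and apply Proposition 6(a) to its tail. This gives
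$$V(w12^\infty)<V(w21^\infty).\tag{6}$$
Replacing a tail by a path from Proposition 4 similarly gives $|V(w\omega)-V(w\omega')|\le C\rho(m)$. Thus $V$ is continuous on $\{1,2\}^{\mathbb N}$.

Let $y\in[V(2^\infty),V(1^\infty)]$. Call $w$ *suitable* if $V(w2^\infty)\le y\le V(w1^\infty)$. The empty word is suitable. If $w$ is suitable, then so is $w1$ or $w2$, by (6). We obtain a sequence $\omega$ all of whose finite prefixes are suitable, and continuity gives $V(\omega)=y$. Together with Proposition 6(a), this proves (b). ∎

## 6 The threshold

We can now state the main result. Its second part says that the trivial upper bound in (2) can be attained locally.

**Theorem 1.**

*(i) If (A1)–(A6) hold and $1\le\alpha\le2$, then $\dim_H\mathcal C_\alpha\le n-1$.*

*(ii) For every $\alpha>2$ there is a system in $\mathbb R^5$ satisfying (A1)–(A6), with $f$ polynomial and affine in $d\in\mathbb R^3$, and with one quadratic and one linear constraint, such that*
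$$\mathcal C_\alpha\cap\mathcal N=\mathcal N\setminus\operatorname{int}\mathcal M$$
*for some open set $\mathcal N\subset G_-$ that meets $[\partial\mathcal M]_-$. In particular, $\mathcal C_\alpha$ has nonempty interior.*

*Proof.* Part (i) follows from Proposition 3, since $\mathcal C_\alpha\subset\mathcal C_2$.

For (ii), choose $a$ and $\alpha_0>1$ with $\alpha_0+1+3/a\le\alpha$. We shall fix small positive constants $r$, $\kappa_0$ and $\tau_*$, in this order. We use Proposition 7 with $\delta=r^2$ and require $258\kappa_0\le\bar\kappa$.

*Step 1: the system.* Put $\tau=-x_1$ and, for $\tau\ne0$,
$$\theta=\tau^{-2b}x_2,\qquad v=\tau^{-b}x_3+2b\tau^a\theta,\qquad \eta=\tau^{-b}x_4,\qquad q=(b\tau^a-\tfrac14)\eta+h .$$
Let $D=\{|d_1|\le6,\ d_2^2\le d_3\le70^2\}$ and
$$W=\tau^N\big[P^2+\kappa_0(d_3+2d_2q+q^2)\big].$$
The bracket has a pole of order at most $16b$ in $\tau$, so $W$ is a polynomial divisible by $x_1^2$. It is nonnegative for $d\in D$, since $N$ is even. The system is
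$$\dot x_1=1,\quad\dot x_2=x_3,\quad\dot x_3=d_1,\quad\dot x_4=d_2,\quad\dot x_5=-W,\tag{7}$$
$$g_1=x_5-x_1^2,\qquad g_2=-1-x_1 .$$
Assumptions (A1)–(A5) are immediate. Both $g_i$ are nonincreasing along solutions once $x_1\ge0$, so (A6) holds with $T=1$. All of this remains true if a smooth nonnegative function of $(x_1,x_2,x_3)$ is added to $W$.

We take $x'=(x_1,\dots,x_4)$ initially in the nonempty open set
$$O=\{0<\tau<\tau_*,\ \tfrac14<\theta<\tfrac12,\ v>0,\ |P|<(\kappa_0/2)^{2/5},\ -2<\eta<-1\}.$$
Denote the initial values of $\tau$, $(\theta,v)$ and $\eta$ by $\tau_0$, $p$ and $\eta_0$.

*Step 2: reduction to Section 5.* Use the time $s=\tau^{-a}/a$, so that $dt=\tau^b\,ds$. Its initial value $s_0$ is at least $300$ for small $\tau_*$. With $\sigma=s-s_0$, differentiation shows that $\xi=(\theta,v)$ solves (3) and that $\eta'=d_2+b\eta/(as)$. In particular, $|\eta|\le72(1+\sigma)^2$ for every disturbance.

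Put $u=d_2+q=\eta'-\eta/4+h$. The normalised cost satisfies
$$J:=\tau_0^{-N-b}\int_0^{\tau_0}W\,dt\ \ge\ \int_0^\infty\rho\,(P^2+\kappa_0u^2)\,d\sigma,$$
with equality when $d_3=d_2^2$. Moreover,
$$\int_0^\sigma e^{-\varsigma/4}u\,d\varsigma=\int_0^\sigma e^{-\varsigma/4}h\,d\varsigma-\eta_0+e^{-\sigma/4}\eta(\sigma).\tag{8}$$
Let $Z=\int_0^\infty e^{-\sigma/2}\rho^{-1}d\sigma\in[2,8/3]$. Letting $\sigma\to\infty$ in (8) and applying the Cauchy–Schwarz inequality gives
$$J\ \ge\ \int_0^\infty\rho P^2\,d\sigma+\frac{\kappa_0}{Z}\big(I(\xi)-\eta_0\big)^2=E(\xi)+\frac{\kappa_0\eta_0^2}{Z}.\tag{9}$$
Here $E$ has the data $\kappa=2\kappa_0|\eta_0|/Z\in[\kappa_0/2,2\kappa_0]$ and $\mu=1/(2|\eta_0|)$. Thus $p\in\Sigma_\kappa$, and Proposition 7 applies.

For every path in $\Omega$, equality in (9) is attained by $d_3=d_2^2$ and
$$u=\frac{(I(\xi)-\eta_0)e^{-\sigma/4}}{Z\rho},\qquad \eta(\sigma)=\int_\sigma^\infty e^{-(\varsigma-\sigma)/4}(h-u)\,d\varsigma .$$
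This choice has $\eta(0)=\eta_0$. It is admissible, because $0\le u\le33$ and $|\eta|\le132$ give $|d_2|<70$.

Hence the least possible value of $\int_0^{\tau_0}W\,dt$ is
$$S(x')=\tau_0^{N+b}\big(V(*)+\kappa_0\eta_0^2/Z\big).$$
As an infimum of locally equi-Lipschitz functions, $S$ is continuous on $O$.

Now take an initial value of $x_5$ with
$$0\le x_5-S(x')\le\kappa_0\Delta\,\tau_0^{N+b}/4 .\tag{10}$$
Proposition 7(b) supplies a sequence $\omega$ and a minimiser $\xi\in\mathcal A(p,\omega)$ for which the above disturbance has $\int_0^{\tau_0}W\,dt=x_5$. Let $\gamma$ be the resulting solution of (7), and let $J$ now denote its normalised cost. It ends with $x_1=x_5=0$, and $J\le C\kappa_0$ by Proposition 4. We shall prove that $\gamma$ is an $\alpha$-candidate.

*Step 3: a late departure gains exponentially little.* Consider any other disturbance from the same initial state, and mark the corresponding quantities with hats. Let $\sigma_*$ be the first time at which
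$$|\hat\theta-\theta|=r\qquad\text{or}\qquad|\hat v-v|=r^2 .$$
Before $\sigma_*$, all convex combinations of $\xi$ and $\hat\xi$ satisfy $|P|\le Cr$.

Call $[\sigma_m,\sigma_m+\ell]$, with $\ell=1/50$, the $m$th *window*. For small $r$, the combinations stay in $\Omega$ before $\sigma_*$, and lie in $U$ during the windows before $\sigma_*$. By (S), $\xi$ and $\hat\xi$ have the same labels up to any such window. If $\sigma_*=\infty$, it follows that $\hat\xi\in\mathcal A(p,\omega)$, and so $\hat J\ge J$ by (9).

Suppose that $10\le\sigma_*<\infty$, and choose $\sigma_m\in[\sigma_*-9,\sigma_*-5]$. Windows $m$ and $m+1$ both precede $\sigma_*$. We claim that some $\sigma$ in window $m$ satisfies
$$32|\hat P(\sigma)|^3\le Y(\sigma):=\int_\sigma^{\sigma_m+\ell}\hat P^2\,d\varsigma.\tag{11}$$
Otherwise $\hat P$ has no zero there, and $(Y^{1/3})'\le-32^{-2/3}/3$ inside the window. This bounds $Y(\sigma_m)$ below by a positive absolute constant. For small $r$, that contradicts $Y(\sigma_m)\le Cr^2$.

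Follow $\hat\xi$ until this time $\sigma$, and continue by Proposition 4 with the remaining letters of $\omega$. The resulting path $\xi^\circ$ lies in $\mathcal A(p,\omega)$. The weight $\rho$ decreases, and varies by less than a factor of two on a window, so (11) gives
$$\int_0^\infty\rho P(\xi^\circ)^2\le\int_0^{\sigma_m+\ell}\rho\hat P^2 .$$
By (8),
$$\int_0^\sigma e^{-\varsigma/4}\hat u\,d\varsigma=I(\xi^\circ)-\eta_0+O\big((1+\sigma)^2e^{-\sigma/4}\big).$$
Since $I(\xi^\circ)-\eta_0\in[1,66]$, the Cauchy–Schwarz inequality gives
$$\int_0^\infty\rho\hat u^2\ge\frac{(I(\xi^\circ)-\eta_0)^2}{Z}-Ce^{-\sigma_*/5}.$$
Using $E(\xi^\circ)\ge E(\xi)$, we conclude that
$$\hat J\ \ge\ J-C_1\kappa_0e^{-\sigma_*/5}+\int_{\sigma_{m+1}}^{\sigma_{m+1}+\ell}\rho\hat P^2,\tag{12}$$
with an absolute constant $C_1$. If $\sigma_*<10$, inequality (12) holds without its last term after enlarging $C_1$, because $\hat J\ge0$ and $J\le C\kappa_0$.

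Suppose that $|\hat\theta-\theta|=r$ at $\sigma_*$. Since $|(\hat\theta-\theta)'|\le r^2$ until then, we have $\sigma_*\ge1/r\ge10$, and $|\hat\theta-\theta|\ge r/2$ on window $m+1$. Both paths are near the same ellipse there. For small $r$, (4) gives
$$|\hat P|\ge|Q_j(\hat\xi)|\ge r/8-5r^2-\delta\ge r/16 .$$
The last term of (12) is then at least $\ell(r/16)^2e^{-\sigma_*/8}$. For small $\kappa_0$ we again obtain $\hat J\ge J$.

Thus $\hat J<J$ is possible only if $|\hat v-v|=r^2$ at $\sigma_*$, and the gain is then at most $C_1\kappa_0e^{-\sigma_*/5}$.

*Step 4: the comparison system.* Regard the component $v$ of $\xi$ as a function of $s$, extended constantly to $s<s_0$. Convolve it with a narrow Gevrey kernel of order $\alpha_0$ to obtain a function $\bar v$ within $r^2/8$ of it. Let $\chi:\mathbb R\to[0,1]$ be Gevrey of order $\alpha_0$, equal to $0$ on $[-r^2/4,r^2/4]$ and to $1$ outside $[-r^2/2,r^2/2]$. Define
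$$B(x)=\tau_0^N\,e^{-(s(x)-s_0)/6}\,\chi\big(v(x)-\bar v(s(x))\big)\quad(x_1<0),\qquad B(x)=0\quad(x_1\ge0).\tag{13}$$
By the appendix, $B$ is Gevrey of order $\alpha$, and all its derivatives vanish on $\{x_1=0\}$. It also vanishes near every nonterminal point of $\gamma$. Let $\tilde f$ be (7) with $W+B$ in place of $W$.

Suppose that $|\hat v-v|=r^2$ at $\sigma_*$. Since $|\hat v'-v'|\le14$ until then, $\chi=1$ along the competing solution on $[\sigma_*-r^2/56,\sigma_*]$. As $(\tau/\tau_0)^b\ge e^{-\sigma/30}$, the term $B$ adds at least $(r^2/56)e^{-\sigma_*/5}$ to its normalised cost. This cancels the possible gain once $C_1\kappa_0\le r^2/56$.

Consequently every solution of $\tilde f$ from $\gamma(0)$ has $x_5\le0$ when $x_1=0$.

*Step 5: the constraints at other times.* For small $\tau_*$, the coordinates $x'$ stay in $[-1,1]^4$ until $x_1=0$, whatever the disturbance. There $W\le C\tau^2$, and (13) gives $B\le\tau^2$ for $0<\tau\le\tau_0$. Along every solution of $\tilde f$ from $\gamma(0)$ we therefore have
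$$x_5(t)\le\int_t^{\tau_0}(W+B)\,dt'\le C\tau^3<\tau^2\qquad(t<\tau_0),\tag{14}$$
after decreasing $\tau_*$. From time $\tau_0$ on, the constraint functions are nonincreasing.

Thus $\gamma$ is an approach curve that starts in the MRPI of $\tilde f$. By Proposition 1(a) it is a barrier curve of $\tilde f$, and hence an $\alpha$-candidate.

Finally, the argument for (14) with $B=0$ shows that states with $x'\in O$ and $x_5\le S(x')$ belong to $\mathcal M$. States with $x_5>S(x')$ do not, since a minimising disturbance violates $g_1$ when $x_1=0$. The invariance barrier over $O$ is therefore the graph of $S$. By (10) and (2), the set
$$\mathcal N=\{x:\ x'\in O,\ |x_5-S(x')|<\kappa_0\Delta\,\tau^{N+b}/4\}$$
has the required properties. ∎

**Remark 1.** A Taylor test that is valid for all smooth systems is sound for every Gevrey order. Hence any one of the systems (7) defeats all such tests simultaneously. In the proof, $\tilde f=f$ near every nonterminal point of $\gamma$, so giving the test the germs of $f$ at those points does not help.

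**Remark 2.** The state $x_4$ is what makes a polynomial example possible at all orders. Through (8) it produces the weight $e^{-\sigma/4}$, although the system contains only powers of $\tau$. The $m$th choice of ellipse changes the cost by an amount exponentially small in $m$, while the two alternatives are separated by a power of $1/m$.

## 7 Example

If $f$ is only required to be Gevrey of order $\alpha>2$, three states and a scalar disturbance suffice, and $\mathcal N$ can contain the entire barrier. The construction uses binary choices as in [6,10].

Write $\alpha=\alpha_0+\alpha_1$ with $\alpha_0,\alpha_1>1$. Divide $[-1,0)$ into consecutive *stages* $[t_j,t_{j+1})$, $j\ge1$, whose lengths $\ell_j$ are proportional to $j^{-\alpha_1}$. Put $\delta_j=\ell_j/10$ and $\epsilon_j=\epsilon2^{-j}$, with $\epsilon>0$ so small that $2\epsilon_j<t_{j+1}^2$ for all $j$.

Choose two Gevrey functions of order $\alpha_0$. The function $\phi:\mathbb R\to[0,1]$ is supported in $[1/5,4/5]$ and equals $1$ on $[2/5,3/5]$. The function $\psi\ge0$ has period $1$ and mean $1$, and vanishes near the integers. Put
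$$\phi_j(x_1)=\phi\Big(\frac{x_1-t_j}{\ell_j}\Big),\qquad \psi_j(x_2)=\frac{\epsilon_j}{\delta_j}\,\psi\Big(\frac{x_2}{\delta_j}\Big),$$
and consider
$$\dot x_1=1,\qquad \dot x_2=d\in[0,1],\qquad \dot x_3=-d\sum_j\phi_j(x_1)\psi_j(x_2),$$
with the constraints $x_3\le x_1^2$ and $x_1\ge-1$.

On stage $j$, the derivatives of order $k$ of the sum are bounded by $C^{k+1}k!^{\alpha_0}j^{\alpha_1(k+1)}2^{-j}$. By (15) below, $f$ is Gevrey of order $\alpha$. Assumptions (A1)–(A6) hold with $T=1$. The worst disturbance is $d=0$, so
$$[\partial\mathcal M]_-=\{-1<x_1<0,\ x_3=0\}.$$

**Proposition 8.** *For this system, $\mathcal C_\alpha$ contains $\{-1<x_1<t_m,\ 0\le x_3\le2\epsilon_m\}$ for every $m\ge2$.*

*Proof.* Write the initial value of $x_3$ as $\sum_{j\ge m}\omega_j\epsilon_j$ with $\omega_j\in\{0,1\}$. During the first tenth of each stage $j\ge m$, increase $x_2$ to a multiple $y_j$ of $\delta_j$. During the central tenth use $d=\omega_j$, and otherwise use $d=0$. Stage $j$ lowers $x_3$ by $\omega_j\epsilon_j$, and $x_3\le2\epsilon_j<x_1^2$ throughout it. This defines an approach curve $\gamma$.

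Let $\Psi_j(x_2)$ be the integral of $\psi_j$ over $[y_j,y_j+\delta_j]\cap(-\infty,x_2]$. Put $F_j=\phi_j\Psi_j$ before the midpoint of stage $j$, and $F_j=\epsilon_j-\phi_j(\epsilon_j-\Psi_j)$ after it. The two formulas agree near the midpoint, and $0\le F_j\le\epsilon_j$. Let $F=\sum_{j\ge m}\omega_jF_j$.

Define $\tilde f$ by replacing the third equation, for $x_1\ge t_m$, with
$$\dot x_3=-\partial_{x_1}F-d\,\partial_{x_2}F .$$
Both versions vanish near $x_1=t_m$ and for $x_1\ge0$, and both obey the derivative bound above. They also agree near each nonterminal point of $\gamma$. Indeed, near such a point one of three situations holds:

- $\phi_j=0$;
- $\psi_j=0$ and $F$ is constant;
- $\omega_j=\phi_j=1$ and $\Psi_j'=\psi_j$.

Thus $\tilde f$ meets conditions 1–3 of Definition 3.

Along any solution of $\tilde f$ from $\gamma(0)$, the coordinate $x_3$ is nonincreasing until $x_1=t_m$, and $x_3+F$ is constant afterwards. Hence $x_3\le2\epsilon_j$ on each stage $j\ge m$, and $x_3\le0$ for $x_1\ge0$. No constraint is violated, so Proposition 1(a) makes $\gamma$ a barrier curve of $\tilde f$. ∎

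## 8 Conclusion

Under (A1)–(A6), conditions based on derivatives along a curve can confine the invariance barrier to codimension one throughout a Gevrey class, in every state dimension, exactly when the order of the class is at most two. Above that order they fail even on polynomial systems.

The positive result is a dimension bound. The test behind it is not a finite algorithm and may still accept some spurious curves. The counterexamples have unbounded constraint sets, and the degree of the polynomial system grows as $\alpha\downarrow2$. We do not know whether its five states are necessary.

## Appendix: Gevrey estimates

We use two standard facts [15, Chapter 1]. Cut-off functions and mollifiers exist in every Gevrey class of order $\alpha_0>1$. Products and compositions preserve Gevrey derivative bounds, with constants that depend only on the original ones. Also, direct maximisation gives, for $\lambda,c>0$,
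$$\sup_{s\ge0}s^{\lambda k}e^{-cs}\le(\lambda/c)^{\lambda k}\,k!^{\lambda}.\tag{15}$$

In (13), the function $\bar v$ is a mollification of a bounded function, so it has uniform Gevrey bounds. As a function of $(s,v)$, therefore, $B$ has $k$th derivatives bounded by $C^{k+1}k!^{\alpha_0}e^{-s/6}$.

Fix $x$ in a bounded set, with $0<\tau\le1$. The map $x\mapsto(s,v)$ is holomorphic on the complex polydisc of radius $\tau/2$ about $x$, with first derivatives $O(\tau^{-a-3})$. After the substitution $x+\tau^{a+3}y$, its increment is a holomorphic function of $y$ that is uniformly bounded on the polydisc of radius $1/2$. Cauchy's estimates and the composition rule then bound the $k$th $x$-derivatives of $B$ by
$$C^{k+1}k!^{\alpha_0}\,\tau^{-(a+3)k}e^{-s/6}=C^{k+1}k!^{\alpha_0}\,(as)^{(1+3/a)k}e^{-s/6}.$$
For each $k$ this tends to zero as $\tau\downarrow0$. Hence $B$ is smooth, and all its derivatives vanish on $\{x_1=0\}$. By (15), it is Gevrey of order $\alpha_0+1+3/a\le\alpha$.
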